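\documentclass[11pt]{article}
\usepackage{times}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Mhat}{\widehat{\mathcal{M}}}
\newcommand{\veps}{\varepsilon}
\newcommand{\tv}{\mathrm{TV}}
\newcommand{\hel}{\mathrm{Hel}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\unif}{\mathrm{unif}}
\newcommand{\poly}{\mathrm{poly}}
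\newcommand{\rhopre}{\rho_h^{\mathrm{pre}}}
\newcommand{\flambe}{\textsc{Flambe}}
\newcommand{\mle}{\textsc{Mle}}
\newcommand{\samp}{\textsc{Samp}}

\title{FLAMBE Revisited: A Pigeonhole Proof of\\ Representation Learning in Low Rank MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agarwal, Kakade, Krishnamurthy and Sun proved that their algorithm \flambe{}
identifies a low rank MDP with unknown features, using polynomially many
trajectories and oracle calls. We give a short proof of this theorem for the
same algorithm. Structurally, counting subset sums shows that every list of
$\tilde O(dH)$ policies contains one that is covered by its predecessors.
Algorithmically, a single such policy in a run of \flambe{} forces the final
model to be accurate, through a chain of four inequalities. The proof uses no
absorbing MDP, no optimism, and no potential function across iterations. It also
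lowers the sample complexity bound of \flambe{} from
$\tilde O(H^{22}K^9d^7/\veps^{10})$ to $\tilde O(H^7Kd^2/\veps^2)$, for rank
$d$, horizon $H$, $K$ actions and accuracy $\veps$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An agent that learns its own features faces a circular problem. It needs
exploratory data to fit the features, and it needs the features to explore. Low
rank MDPs, whose transitions factor as
$T(x'\mid x,a)=\langle\phi(x,a),\mu(x')\rangle$ with both factors unknown, are a
standard setting for this problem. \citet{flambe} showed that a natural loop
solves it: fit a model by maximum likelihood, compute a policy that explores the
fitted model, run that policy in the environment, and repeat. Their algorithm is
called \flambe.

Why does this loop work? The original answer divides state-action pairs into
known and unknown ones, builds an absorbing MDP for every iteration, compares it
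with both the environment and the fitted model, and charges escape probabilities
to an elliptical potential. Later papers obtained cleaner arguments and better
rates by designing different algorithms, most of them based on exploration
bonuses.

This paper gives a shorter answer for the original algorithm. Maximum likelihood
makes the model accurate under the \emph{past} policies. The planner is useful
when the model is accurate under the \emph{new} policy. We therefore need just
one iteration in which the new policy is covered by the past ones, and the
pigeonhole principle provides it.

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|}
\hline
Algorithm & Goal & Trajectories & Exploration argument\\
\hline\hline
\flambe{} \citep{flambe} & identification & $H^{22}K^9d^7/\veps^{10}$ & absorbing MDPs, potential\\
\hline
\textsc{Raffle} \citep{raffle} & identification & $H^3Kd^2(d^2+K)/\veps^2$ & bonuses, potential\\
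\hline
\citet{huang} & known reward & $H^4Kd/\veps^2$ & bonuses, volume growth\\
\hline
\flambe{} (this analysis) & identification & $H^7Kd^2/\veps^2$ & pigeonhole\\
\hline
\end{tabular}
\caption{Guarantees for low rank MDPs with a maximum likelihood oracle, omitting
logarithmic factors, including that of the class size. In the third row $\veps$
is the suboptimality for a given reward with values in $[0,1]$ per step.
Elsewhere it is the error in~\eqref{eq:goal}.}
\label{tbl:comparison}
\end{table}

\paragraph{Our contributions.}
\begin{enumerate}
\item \textbf{A short proof.} We prove the main theorem of \citet{flambe} in
  full: for their algorithm and planner, under their assumptions, for the last
  model computed, and with polynomial computation. The complete proof is in the
  four short appendices. Apart from textbook inequalities, it imports only the
  guarantee of \citet{jin} for MDPs with \emph{known} features. As in the
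  original paper, this serves only to implement the planner in polynomial time.
\item \textbf{A sharper bound.} The proof improves the exponent of each of
  $H,K,d$ and $1/\veps$ in the original bound (Table~\ref{tbl:comparison}). It
  also shows that $\tilde O(dH)$ iterations suffice, where the original analysis
  asks for $\tilde O(H^{13}K^5d^5/\veps^6)$.
\end{enumerate}

\section{Low Rank MDPs}
\label{sec:model}

We work in the setting of \citet{flambe}. The environment $\Mcal$ has a state
space $\Xcal$, a set $\Acal$ of $K$ actions, and horizon $H$. Write
$[H]=\{0,\dots,H-1\}$. Every episode begins at the same state $x_0$. At step
$h\in[H]$ the agent picks $a_h$ and observes $x_{h+1}\sim T_h(\cdot\mid x_h,a_h)$.
Densities refer to a fixed measure on $\Xcal$, and all functions are measurable.
A policy is a sequence of maps $\Xcal\to\Delta(\Acal)$, one per step, or a finite
mixture of such sequences whose component is drawn once per episode. We write
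$\EE_\pi$ for expectation under policy $\pi$ in $\Mcal$, and $\hE_\pi$ for the
same in a fitted model $\Mhat$.

\begin{definition}
\label{def:lowrank}
A pair of maps $\phi:\Xcal\times\Acal\to\RR^d$ and $\mu:\Xcal\to\RR^d$ is
\emph{admissible} if $\langle\phi(x,a),\mu(\cdot)\rangle$ is a probability
density and $\|\phi(x,a)\|_2\le1$ for all $(x,a)$, and
$\|\int\mu f\|_2\le\sqrt d$ for all $f:\Xcal\to[0,1]$. The MDP $\Mcal$ is
\emph{low rank} with dimension $d$ if
$T_h(x'\mid x,a)=\langle\phi_h^\star(x,a),\mu_h^\star(x')\rangle$ for admissible
pairs $(\phi_h^\star,\mu_h^\star)$, $h\in[H]$.
\end{definition}

\paragraph{Function approximation.}
The agent receives finite classes $\Phi$ and $\Upsilon$. The pairs in
$\Phi\times\Upsilon$ are understood to be admissible, a convention on which the
sampling oracle and the proof of \citet{flambe} also rely.

\begin{assumption}[Realizability]
\label{assum:real}
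$(\phi_h^\star,\mu_h^\star)\in\Phi\times\Upsilon$ for every $h\in[H]$.
\end{assumption}

\paragraph{Learning goal.}
There are no rewards. The task is \emph{system identification}: find operators
$\hat T_h=\langle\hat\phi_h,\hat\mu_h\rangle$ with
\begin{equation}
\forall\pi,\ \forall h\in[H]:\quad
\EE_\pi\big\|\hat T_h(\cdot\mid x_h,a_h)-T_h(\cdot\mid x_h,a_h)\big\|_\tv\le\veps,
\label{eq:goal}
\end{equation}
where $\|p-q\|_\tv=\frac12\int|p-q|$.

\section{Related work}
\label{sec:related}

The algorithm and the theorem are due to \citet{flambe}. We retain two of their
ideas and reprove what we need. One is to control the likelihood step in
Hellinger distance, following \citet{geer} and \citet{zhang}. The other is to
analyze the planner by Cauchy--Schwarz and the determinant argument from linear
bandits \citep{dani}. The part we replace is the argument that connects these two
steps across iterations.

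\textbf{Optimistic methods.}
\textsc{Rep-Ucb} \citep{repucb} attains a $1/\veps^2$ rate for a known reward,
and \textsc{Raffle} \citep{raffle} does so for~\eqref{eq:goal}. These analyses
show that empirical covariances concentrate uniformly over $\Phi$, that a bonus
built from them dominates the model error, that this bonus is dominated by one
built from the true features, and that the latter is summable. None of these four
steps is needed here. \citet{huang} recently obtained near-optimal rates for a
known reward with a new bonus. The model-free methods of \citet{moffle} and
\citet{vox} dispense with $\Upsilon$ and use other oracles.

\textbf{Policy covers.}
The closest analysis is that of \textsc{Codex} \citep{codex}, which also computes
a policy cover in an estimated model, with a different objective. It builds on the
decision-estimation framework of \citet{dec}, which bounds the error under all
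policies by the Hellinger error under the cover. Steps 2--4 of our proof follow
that outline, with a Hellinger form of the simulation lemma of \citet{kearns}.
The framework then calls for a bound on the error accumulated by the successive
models under their own covers. We need only one good iteration.

\textbf{Eluder dimension and subset sums.}
Proposition~\ref{prop:cover} below is a bound of eluder type for linear functions
\citep{russo,liu}, applied to the factorization behind Bellman rank
\citep{jiang}. It could also be derived with determinants. \citet{huang} replace
determinants by the volume of a zonotope, and our count of subset sums is a
discrete relative of their argument. The count itself is the classical one behind
Siegel's lemma \citep{siegel}, which \citet{kane} use in a similar way in active
learning. What we add is the observation that this count, used once, suffices to
analyze exploration in \flambe.

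\section{Redundancy of policies in low rank MDPs}
\label{sec:structure}

The low rank of the \emph{environment} enters the exploration argument only
through the following deterministic statement, proved in
Appendix~\ref{app:structure}.

\begin{proposition}
\label{prop:cover}
Let $\Mcal$ be low rank with dimension $d$, let $\gamma\in(0,1)$, and let $J$ be a
positive integer with
\begin{equation}
2^J>(3dJ/\gamma)^{dH}.
\label{eq:J}
\end{equation}
For any policies $\rho_0,\dots,\rho_J$ there is an index $j\in\{1,\dots,J\}$ such
that
\[
\forall h\in[H],\ \forall f:\Xcal\to[0,1]:\quad
\EE_{\rho_j}f(x_h)\le\sum_{i<j}\EE_{\rho_i}f(x_h)+\gamma .
\]
\end{proposition}

The least $J$ satisfying~\eqref{eq:J} is $O(dH\log(2dH/\gamma))$. One index $j$
serves all functions $f$, so we may take $f$ to be the error of any model,
including one fitted after $\rho_j$ was chosen.

\section{Main results}
\label{sec:results}

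Computation is measured with the two oracles of \citet{flambe}. Arithmetic
operations and evaluations of a feature map have unit cost.

\begin{definition}[Computational oracles]
Given a dataset $D$ of triples $(x,a,x')$, the oracle \mle{} returns a maximizer of
$\sum_D\log\langle\phi(x,a),\mu(x')\rangle$ over $\Phi\times\Upsilon$. Given
$(\phi,\mu)\in\Phi\times\Upsilon$ and $(x,a)$, the oracle \samp{} returns a fresh
draw from $\langle\phi(x,a),\mu(\cdot)\rangle$.
\end{definition}

\subsection{Algorithm description}

Algorithms~\ref{alg:main} and~\ref{alg:planner} restate \flambe{} and its planner.
In the polynomial time implementation, the maximization in the planner is
approximate and $S_t$ is an average of $\hat\phi\hat\phi^\top$ over episodes
simulated with \samp{} (Appendix~\ref{app:sampling}). Our proof covers the exact
and the sampled planner together.

\begin{algorithm}[t]
\caption{\flambe{} \citep{flambe}}
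\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} parameters $\beta,J,n$. Let $\rho_0$ act uniformly at random, and let $D_0,\dots,D_{H-1}$ be empty.
\FOR{$j=1,\dots,J$}
\FOR{$h\in[H]$}
\STATE In each of $n$ episodes, follow $\rho_{j-1}$ to $x_h$, draw $a_h$ uniformly, and append $(x_h,a_h,x_{h+1})$ to $D_h$.
\STATE Let $(\hat\phi_h,\hat\mu_h)$ be the output of \mle{} on $D_h$, and put $\hat T_h^j=\langle\hat\phi_h,\hat\mu_h\rangle$.
\ENDFOR
\STATE For $1\le h<H$, let $\rhopre$ be the output of Algorithm~\ref{alg:planner} on $\hat T^j_{0:h-1}$. Let $\rho_0^{\mathrm{pre}}$ be the empty policy.
\STATE Let $\rho_j$ draw $h\in[H]$ uniformly, follow $\rhopre$ to $x_h$, and act uniformly from then on.
\ENDFOR
\RETURN $\hat T^J_{0:H-1}$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Elliptical planner \citep{flambe}}
\label{alg:planner}
\begin{algorithmic}
\STATE \textbf{Input:} a model $\hat T_{0:h-1}$ with its factors, and $\beta$.
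\STATE Write $\hat\phi=\hat\phi_{h-1}(x_{h-1},a_{h-1})$ and $\Sigma_\pi=\hE_\pi[\hat\phi\hat\phi^\top]$. Put $\Sigma_0=I$.
\FOR{$t=1,2,\dots$}
\STATE Find $\pi_t$ maximizing $\hE_\pi[\hat\phi^\top\Sigma_{t-1}^{-1}\hat\phi]=\tr(\Sigma_{t-1}^{-1}\Sigma_\pi)$, and compute $S_t=\Sigma_{\pi_t}$.
\STATE If $\tr(\Sigma_{t-1}^{-1}S_t)\le\beta$, return $\rho=\unif(\pi_1,\dots,\pi_{t-1})$. Otherwise put $\Sigma_t=\Sigma_{t-1}+S_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical results}

Given $\veps,\delta\in(0,1)$, set
\begin{equation}
\beta=\frac{\veps^2}{36dH^2},\qquad
B=\frac{2d}{\beta}\log\Big(1+\frac4{\beta^2}\Big),\qquad
\gamma=\frac{d}{4BH^3},\qquad
n=\Big\lceil\frac K\gamma\log\frac{2JH|\Phi||\Upsilon|}{\delta}\Big\rceil,
\label{eq:params}
\end{equation}
where $J$ is the least positive integer satisfying~\eqref{eq:J}. Here $B$ will
bound the number of policies the planner returns, and $\gamma$ will bound the
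training error. Note that $d/B\le\beta$, so $\gamma\le\beta$.

\begin{theorem}
\label{thm:main}
Let $\Mcal$ be a low rank MDP with dimension $d$ that satisfies
Assumption~\ref{assum:real}. With probability at least $1-\delta$, the model
returned by \flambe{} with the parameters~\eqref{eq:params}
satisfies~\eqref{eq:goal}. The algorithm uses
\[
\tilde O\Big(\frac{H^7Kd^2\log(|\Phi||\Upsilon|/\delta)}{\veps^2}\Big)
\]
trajectories and $\tilde O(dH^2)$ calls to \mle. Its running time and its number
of calls to \samp{} are polynomial in $d,H,K,1/\veps$ and
$\log(|\Phi||\Upsilon|/\delta)$.
\end{theorem}

The main theorem of \citet{flambe} is the same statement with
$H^{22}K^9d^7/\veps^{10}$ in place of $H^7Kd^2/\veps^2$ and a polynomial number of
\mle{} calls, so it follows from Theorem~\ref{thm:main}.

\paragraph{Ideas in the analysis.}
After the run, apply Proposition~\ref{prop:cover} to the policies it produced, and
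let $j$ be the resulting index. Only two models matter: the $j$th and the last.
Both were trained on data from $\rho_0,\dots,\rho_{j-1}$, so their errors are small
under these policies. We carry this fact along the chain
\[
(\rho_0,\dots,\rho_{j-1};\ \Mcal)\ \xrightarrow{\text{pigeonhole}}\
(\rho_j;\ \Mcal)\ \xrightarrow{\text{simulation}}\
(\rho_j;\ \Mhat)\ \xrightarrow{\text{planner}}\
(\text{any }\pi;\ \Mhat)\ \xrightarrow{\text{simulation}}\
(\text{any }\pi;\ \Mcal),
\]
where $\Mhat$ is the $j$th model. Each simulation step costs the error of $\Mhat$
under the pair on its left, which is exactly what the preceding step has bounded.
The last model is carried along with the $j$th, so it needs no separate argument.

\section{Discussion}
\label{sec:discussion}

The gain over the original bound has two sources. First, the original proof asks
that most state-action pairs visited by a policy be individually covered, and each
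iteration is only guaranteed to make $\poly(\veps)$ progress towards this. We ask
only that the mean feature vector of one policy be covered, which takes a number
of iterations logarithmic in $1/\veps$. Second, the first simulation step is
carried out in Hellinger distance, which avoids the loss of a square root.

We do not claim that Theorem~\ref{thm:main} is tight. Its dependence on $H$ is
worse than that of \textsc{Raffle}. It would be interesting to know whether
\flambe{} attains the linear dependence on $d$ that \citet{huang} achieve for a
known reward.

\appendix

\section{Proof of the structural result}
\label{app:structure}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
Let $v_i\in[-1,1]^{dH}$ be the vector with blocks
$v_{i,h}=\EE_{\rho_i}\phi_h^\star(x_h,a_h)$, $h\in[H]$. The $2^J$ sums
$\sum_{i\in A}v_i$ with $A\subseteq\{1,\dots,J\}$ lie in $[-J,J]^{dH}$, which is
covered by $\lceil2dJ/\gamma\rceil^{dH}<2^J$ cubes of side $\gamma/d$. So there
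are sets $A\ne A'$ with
\[
\Big\|\sum_{i\in A}v_i-\sum_{i\in A'}v_i\Big\|_\infty\le\gamma/d .
\]
Deleting their common elements, we may assume that they are disjoint. Let $j$ be
the largest element of $A\cup A'$, say $j\in A$.

For $h=0$ the claim holds because $x_0$ is fixed and $j\ge1$. For $h\ge1$ we have
$\EE_{\rho_i}f(x_h)=\langle v_{i,h-1},w\rangle$, where $w=\int\mu_{h-1}^\star f$
satisfies $\|w\|_1\le\sqrt d\,\|w\|_2\le d$. Since $f\ge0$,
\[
\EE_{\rho_j}f(x_h)\le\sum_{i\in A}\EE_{\rho_i}f(x_h)
\le\sum_{i\in A'}\EE_{\rho_i}f(x_h)+\gamma
\le\sum_{i<j}\EE_{\rho_i}f(x_h)+\gamma. \qedhere
\]
\end{proof}

\section{Analysis of \flambe}
\label{app:analysis}

For densities $p,q$ let
$\hel^2(p,q)=\frac12\int(\sqrt p-\sqrt q)^2=1-\int\sqrt{pq}\in[0,1]$. For any $f$
with values in $[0,1]$,
\begin{equation}
|\EE_pf-\EE_qf|\le\|p-q\|_\tv\le\sqrt2\,\hel(p,q),
\qquad
\Big|\sqrt{\EE_p[f^2]}-\sqrt{\EE_q[f^2]}\Big|\le\sqrt2\,\hel(p,q).
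\label{eq:hel}
\end{equation}
The bound on total variation is Cauchy--Schwarz applied to
$|\sqrt p-\sqrt q|\,(\sqrt p+\sqrt q)$. The last bound is the triangle inequality
in $L^2$ for $f\sqrt p$ and $f\sqrt q$.

We measure the error of the $j$th model at a state by its worst action:
\[
e_h^j(x)=\max_{a\in\Acal}\hel\big(\hat T_h^j(\cdot\mid x,a),\,T_h(\cdot\mid x,a)\big)\in[0,1].
\]
The first two lemmas describe the two subroutines. They are proved in
Appendices~\ref{app:mle} and~\ref{app:planner}.

\begin{lemma}[Estimation]
\label{lem:mle}
With probability at least $1-\delta/2$, for all $j\in\{1,\dots,J\}$ and $h\in[H]$,
\[
\sum_{i<j}\EE_{\rho_i}\big[e_h^j(x_h)^2\big]\le\gamma .
\]
\end{lemma}

\begin{lemma}[Planning]
\label{lem:planner}
With probability at least $1-\delta/2$, every call to the planner, on a model
$\hat T_{0:h-1}$, returns a policy $\rho$ such that for all $\pi$ and all
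$f:\Xcal\to[0,1]$,
\[
\big(\hE_\pi f(x_h)\big)^2\le3\beta\Big(2d+B\,\hE_\rho\big[f(x_h)^2\big]\Big).
\]
Each call takes polynomial time and polynomially many calls to \samp.
\end{lemma}

The third lemma moves between the environment and a model.

\begin{lemma}[Simulation]
\label{lem:sim}
Let $\hE$ refer to the $j$th model. For all $\pi$, $h\in[H]$ and
$f:\Xcal\to[0,1]$,
\begin{align}
\sqrt{\hE_\pi[f(x_h)^2]}&\le\sqrt{\EE_\pi[f(x_h)^2]}+\sqrt2\sum_{k<h}\sqrt{\EE_\pi[e_k^j(x_k)^2]},
\label{eq:sim2}\\
\EE_\pi f(x_h)&\le\hE_\pi f(x_h)+\sqrt2\sum_{k<h}\hE_\pi e_k^j(x_k).
\label{eq:sim1}
\end{align}
\end{lemma}

\begin{proof}
For $0\le k\le h$, run $\pi$ with the first $k$ transitions taken from $\Mcal$ and
the others from the model. Let $P_k$ be the law of the trajectory up to $x_h$,
including the mixture component drawn by $\pi$. Thus $P_0$ is the law in the model
and $P_h$ is the law in $\Mcal$. The densities of $P_k$ and $P_{k+1}$ are products
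that differ in a single factor, $\hat T_k^j$ against $T_k$. The earlier factors
are those of $\Mcal$, and the later ones integrate to one. Hence, with both
operators evaluated at $(x_k,a_k)$,
\begin{align*}
\hel^2(P_k,P_{k+1})&=\EE_\pi\hel^2(\hat T_k^j,T_k)\le\EE_\pi[e_k^j(x_k)^2],\\
\|P_k-P_{k+1}\|_\tv&=\EE_\pi\|\hat T_k^j-T_k\|_\tv\le\sqrt2\,\EE_\pi e_k^j(x_k).
\end{align*}
Apply~\eqref{eq:hel} to each pair $(P_k,P_{k+1})$ and sum over $k<h$. The first
line gives~\eqref{eq:sim2}. The second gives~\eqref{eq:sim1} once we exchange the
roles of $\Mcal$ and the model, which leaves $e_k^j$ unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With probability at least $1-\delta$, the conclusions of Lemmas~\ref{lem:mle}
and~\ref{lem:planner} hold in all iterations. The rest of the argument is
deterministic. Let $j$ be the index that Proposition~\ref{prop:cover} gives for
the policies $\rho_0,\dots,\rho_J$ of the run, and let $\hE$ refer to the $j$th
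model. Steps 1--3 hold for every $h\in[H]$ and for both $f=e_h^j$ and $f=e_h^J$.

\emph{Step 1.} Since $j\le J$, Lemma~\ref{lem:mle} gives
$\sum_{i<j}\EE_{\rho_i}[f(x_h)^2]\le\gamma$. By the choice of $j$,
\[
\EE_{\rho_j}[f(x_h)^2]\le2\gamma .
\]

\emph{Step 2.} Step 1 bounds every term on the right of~\eqref{eq:sim2} for
$\pi=\rho_j$, so
\[
\hE_{\rho_j}[f(x_h)^2]\le(\sqrt2+2h)^2\gamma\le4H^2\gamma .
\]

\emph{Step 3.} Let $h\ge1$. The policy $\rho_j$ follows $\rhopre$ with probability
$1/H$, so $\hE_{\rhopre}[f(x_h)^2]\le4H^3\gamma=d/B$. By Lemma~\ref{lem:planner},
for every $\pi$,
\[
\hE_\pi f(x_h)\le\sqrt{9\beta d}=\frac{\veps}{2H}.
\]
This also holds for $h=0$, since $f(x_0)^2\le2\gamma\le9\beta d$ by Step 1.

\emph{Step 4.} Step 3 bounds every term on the right of~\eqref{eq:sim1} for
$f=e_h^J$. So for every $\pi$ and $h\in[H]$,
\[
\EE_\pi\big\|\hat T_h^J(\cdot\mid x_h,a_h)-T_h(\cdot\mid x_h,a_h)\big\|_\tv
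\le\sqrt2\,\EE_\pi e_h^J(x_h)\le(\sqrt2+2h)\frac{\veps}{2H}\le\veps .
\]

This is~\eqref{eq:goal}. To count resources, put $\ell=\log(2dH/\veps)$. Then
$1/\gamma=O(dH^5\ell/\veps^2)$ and $J=O(dH\ell)$. The algorithm calls \mle{} and
the planner at most $HJ$ times each, and the number of trajectories is
\[
nHJ=O\Big(\frac{H^7Kd^2\ell^2}{\veps^2}\log\frac{2JH|\Phi||\Upsilon|}{\delta}\Big). \qedhere
\]
\end{proof}

\section{Planning Algorithms}
\label{app:planner}

This appendix proves Lemma~\ref{lem:planner}. Call step $t$ of
Algorithm~\ref{alg:planner} \emph{accurate} if
\begin{equation}
\tr(\Sigma_{t-1}^{-1}\Sigma_{\pi_t})\ge\sup_\pi\tr(\Sigma_{t-1}^{-1}\Sigma_\pi)-\beta
\qquad\text{and}\qquad
\|S_t-\Sigma_{\pi_t}\|_{\mathrm{op}}\le1/B .
\label{eq:accurate}
\end{equation}
Exact steps are accurate. We first show that accurate steps give the inequality in
the lemma, and then implement them with \samp.

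\subsection{Elliptical planner}

\paragraph{The planner returns between $1$ and $B$ policies.}
This part does not need accuracy. We have
$1=\langle\hat\phi,\int\hat\mu_{h-1}\rangle\le\sqrt d\,\|\hat\phi\|_2$, so each
$S_t$ is positive semidefinite with trace in $[1/d,1]$. As $\beta<1/d$, the planner
does not stop at $t=1$. Suppose that it does not stop in steps $1,\dots,m$. We
apply $\det(I+X)\ge1+\tr X$ to each
$X=\Sigma_{t-1}^{-1/2}S_t\Sigma_{t-1}^{-1/2}\succeq0$, and AM--GM to the
eigenvalues of $\Sigma_m$, and obtain
\[
(1+\beta)^m\le\det\Sigma_m\le(1+m/d)^d .
\]
So $u=m/d$ satisfies $\beta u/2\le\log(1+u)\le\sqrt u$. The outer terms give
$u\le4/\beta^2$, and the first inequality then gives $m\le B$.

\paragraph{The output covers the model.}
Suppose that all steps are accurate and the planner stops at step $m+1$. Put
$\Sigma=\Sigma_m\succeq I$. By~\eqref{eq:accurate} and the stopping rule, every
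$\pi$ satisfies
\[
\hE_\pi[\hat\phi^\top\Sigma^{-1}\hat\phi]
\le\tr(\Sigma^{-1}\Sigma_{\pi_{m+1}})+\beta
\le\tr(\Sigma^{-1}S_{m+1})+d/B+\beta\le3\beta .
\]
Let $w=\int\hat\mu_{h-1}f$, so that $\|w\|_2^2\le d$ and
$\langle\hat\phi,w\rangle=\hE[f(x_h)\mid x_{h-1},a_{h-1}]$.
By~\eqref{eq:accurate} and $m\le B$ we have $\Sigma\preceq2I+B\Sigma_\rho$. Together
with Jensen's inequality, this gives
\[
w^\top\Sigma w\le2d+B\,\hE_\rho[\langle\hat\phi,w\rangle^2]\le2d+B\,\hE_\rho[f(x_h)^2].
\]
By Cauchy--Schwarz,
$(\hE_\pi f(x_h))^2=(\hE_\pi\langle\hat\phi,w\rangle)^2
\le\hE_\pi[\hat\phi^\top\Sigma^{-1}\hat\phi]\cdot w^\top\Sigma w$, and the
inequality of Lemma~\ref{lem:planner} follows.

\subsection{Planning with a sampling oracle}
\label{app:sampling}

The planner knows the features of its model and can simulate episodes with \samp.
Like \citet{flambe}, we may therefore use the following result. Features that
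depend on the step are covered by including the step in the state.

\begin{fact}[{\citealp[Theorem 3.1 and the discussion after it]{jin}}]
\label{fact:lsvi}
Consider a low rank MDP with dimension $d'$, horizon at most $H$, $K$ actions,
known features $\phi_k$, and rewards $\langle\phi_k,\theta_k\rangle\in[0,1]$ with
$\|\theta_k\|_2\le\sqrt{d'}$. Let $p\in(0,1)$. In $N$ episodes and
$\poly(d',H,K,N)$ time, \textsc{Lsvi-Ucb} produces $N$ policies, each computable in
such time. With probability at least $1-p$, their average suboptimality is
$O\big(\sqrt{(d')^3H^4/N}\,\log(2d'HN/p)\big)$.
\end{fact}

At step $t$ the planner maximizes the reward
$r_{h-1}=\hat\phi_{h-1}^\top\Sigma_{t-1}^{-1}\hat\phi_{h-1}\in[0,1]$, with $r_k=0$
for $k<h-1$. To make it linear, append it to the features. In $\RR^{2d}$, the maps
$(\hat\phi_k,r_k,0,\dots,0)/\sqrt2$ and $(\sqrt2\hat\mu_k,0,\dots,0)$ are an
admissible pair for $\hat T_k$, and $r_k$ is $\sqrt2$ times feature $d+1$.

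Let $p=\delta/(4JH(B+1))$, and let $\pi_t$ be the uniform mixture of the policies
from Fact~\ref{fact:lsvi}.\footnote{\citet{flambe} select one of these policies by
simulation. Only~\eqref{eq:accurate} is used, so either choice works.} For
$N=\poly(d,H,1/\beta,\log(1/p))$, the first condition in~\eqref{eq:accurate} fails
with probability at most $p$. Let $S_t$ be the average of $\hat\phi\hat\phi^\top$
over $\lceil2d^2B^2\log(2d^2/p)\rceil$ fresh simulated episodes of $\pi_t$. By
Hoeffding's inequality, except with probability $p$, all entries of
$S_t-\Sigma_{\pi_t}$ are at most $1/(dB)$ in absolute value, which gives the second
condition.

Both probability bounds hold conditionally on the past, and a run of \flambe{}
contains at most $JH(B+1)$ planner steps. So all steps are accurate with
probability at least $1-\delta/2$, and their total cost is polynomial. This
completes the proof of Lemma~\ref{lem:planner}. \qed

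\section{Maximum Likelihood Estimation}
\label{app:mle}

The argument is the classical one for square roots of likelihood ratios
\citep{geer,zhang}.

\begin{proof}[Proof of Lemma~\ref{lem:mle}]
Fix $j$, $h$ and a candidate $T'=\langle\phi,\mu\rangle$ from
$\Phi\times\Upsilon$. In iteration $j$ the dataset $D_h$ has $nj$ triples, which we
number in order of collection. For the $s$th triple $(x,a,x')$, put
$R_s=\sqrt{T'(x'\mid x,a)/T_h(x'\mid x,a)}$. The history before its episode
determines its roll-in policy $\rho_i$. Given that history, $R_s$ has mean $1-c_s$,
where
\[
c_s=\EE_{\rho_i}\Big[\frac1K\sum_{a\in\Acal}\hel^2\big(T'(\cdot\mid x_h,a),\,T_h(\cdot\mid x_h,a)\big)\Big].
\]
Since $1-c\le\exp(-c)$, successive conditioning shows that
$Z=\prod_sR_s\exp(c_s)$ has mean at most $1$. By Markov's inequality and a union
bound, with probability at least $1-\delta/2$ we have
$\log Z\le\log(2JH|\Phi||\Upsilon|/\delta)\le n\gamma/K$ for all $j$, $h$ and $T'$
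at once.

Now take $T'=\hat T_h^j$. It maximizes the likelihood and $T_h$ is a candidate, so
$\prod_sR_s\ge1$. The sum over actions is at least its largest term, and therefore
\[
\frac nK\sum_{i<j}\EE_{\rho_i}\big[e_h^j(x_h)^2\big]\le\sum_sc_s\le\log Z\le\frac{n\gamma}K. \qedhere
\]
\end{proof}

\end{document}
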